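\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\title{Sharp guarantees for greedy Wasserstein distance computation\\ on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two weighted data-sets on the $d$ dimensional boolean hypercube, the greedy algorithm estimates their $1$-Wasserstein distance by repeatedly matching a closest pair of points. Worah (2024) bounded its approximation ratio by $O(d^{0.73})$ when it is run on a vanishing fraction of two data-sets that admit a small covering and are far enough apart.

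Under the same covering assumption we improve the ratio to $O(d^{0.301})$, and we obtain $O(\sqrt d)$ from little more than $d^2$ samples. Both bounds have matching lower bounds. For the full data, we determine the worst case ratio up to an absolute constant, for every dimension, number and radius of covering balls, and value of the distance. With no covering assumption we determine it exactly in every dimension: it is $\min_{j\ge0}(3^j+d')/2^j-1=\Theta(d^{\log_3(3/2)})$, where $d'$ is the largest odd integer not exceeding $d$.
\end{abstract}

\section{Introduction}

A model is often trained on one data-set $\S$ but meant to behave as if it had been trained on another, $\T$. One remedy is to transport the mass of $\T$ to nearby points of $\S$ and reweigh the loss accordingly. Worah~\cite{worah} used this idea to find selective kinase inhibitors. To make it scale, he replaced optimal transport by greedy matching on a random sample. This raises the question of how much the replacement can lose.

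The main theorem of~\cite{worah} (Theorem 3.3 there, and Theorem B.16 in general form) gives the following answer. Suppose that the $n$ points lie in a hypercube of dimension $d=\Theta(\log n)$ and can be covered by $\eta$ balls of radius $\zeta$, where $\eta,\zeta=O(d^c)$ and $c<\log_32$. Suppose also that the Wasserstein distance exceeds $\log\log n$ plus a term measuring the spread of the data. Then greedy on $o(n)$ samples has approximation ratio $O(d^{\,c+\log_3(3/2)})$. In the headline case $c=\frac12\log_32$, this exponent is about $0.685$, and is stated there as at most $0.73$.

We replace this guarantee by sharp ones. In particular,
\begin{itemize}
\item Theorem~\ref{i:main} lowers the headline exponent to $0.301$ with $n^{o(1)}$ samples, and to $1/2$ with polylogarithmically many samples. The spread plays no role.
\item Theorem~\ref{i:exact} gives the exact worst case ratio of greedy on the hypercube. Its exponent is $\log_3(3/2)\approx0.369$, so greedy on \emph{arbitrary} data already beats the bound of~\cite{worah} for data with a small covering.
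\item Theorem~\ref{i:cover} gives the worst case ratio under a covering assumption, up to an absolute constant, for all values of the parameters.
\item Theorem~\ref{i:sample} bounds the number of samples needed, and shows that the gap between the exponents $1/2$ and $0.301$ is a real effect of sampling.
\end{itemize}

{\em Organization:} Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:stmt} describes the algorithm, the results and the ideas behind them, and Section~\ref{sec:ex} evaluates the bounds for molecular fingerprints. The supplement contains the formal statements and all proofs.

\section{Related work}\label{sec:rel}

Reingold and Tarjan~\cite{rt} proved that greedy matching on $n$ points of a metric space has worst case ratio $\Theta(n^{\log_2(3/2)})$. We borrow their reduction to alternating cycles, and their Cantor-like instance on the line underlies most of our lower bounds. Emek, Langner and Wattenhofer~\cite{elw} obtained the same order for stable matchings, including bipartite ones. They also shorten the gaps of the line instance to remove ties, and they use the recursion $a+b+\min\{a,b\}$ that lies behind our structural lemma. These bounds are in terms of the number of points. Supowit, Plaisted and Reingold~\cite{spr} exploit a bounded ratio between distances, but for other heuristics and for non-bipartite matching.

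The only earlier bound we know for greedy in terms of $d$, $\eta$ and $\zeta$ is that of~\cite{worah}. On the full data it amounts to $\max\{2\zeta,O((\eta d)^{\log_3(3/2)})\}$. Our proofs do not use it. That paper also relates the Wasserstein distance to the limiting behavior of stochastic gradient descent, which we do not revisit.

Ottolini and Steinerberger~\cite{os} analyze greedy by repairing a reference matching after each step, as we do. They bound the average $p$th power of the greedy edge lengths by $O(W_1^p)$ for $p<1/2$. Our structural lemma extends the range to $p<\log_32$, and compares with the optimum for the same cost (Remark~\ref{rmk:concave}).

Do Ba, Nguyen, Nguyen and Rubinfeld~\cite{dnnr} study testing and additive estimation of the Wasserstein distance from samples, including testing for clusterable data. We use the same coarsening into cells. The extra difficulty here is that greedy could amplify the sampling error. We control this with a weighted form of the familiar fact that inserting a point changes a stable matching only along an alternating path.

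Finally, more elaborate algorithms achieve better ratios than greedy, see for example~\cite{as,bcjw}. Our subject, like that of~\cite{worah}, is the performance of the greedy algorithm itself.

\section{Problem statement and overview of results}\label{sec:stmt}

Let $Q_d=\{0,1\}^d$ with the $\ell_1$ metric $\rho$. The data-sets $\S,\T\subseteq Q_d$ are weighted by probability distributions $\mu,\nu$, and $W=W_1(\mu,\nu)$ is their $1$-Wasserstein distance. We call the mass of $\mu$ \emph{red} and the mass of $\nu$ \emph{blue}. Following~\cite{worah}, the instance is \emph{$(\eta,\zeta)$-bounded} if $\eta$ balls of radius $\zeta$ cover $\S\cup\T$. Here $\eta\ge1$ and $1\le\zeta\le d$ are integers. Three exponents recur:
\[
\theta=\log_32\approx0.631,\qquad \kappa=1-\theta=\log_3\tfrac32\approx0.369,\qquad \beta=\kappa/\theta=\log_2\tfrac32\approx0.585 .
\]

\subsection{The algorithm}

Algorithm~\ref{alg} needs no knowledge of the covering. We write $\hat G$ for its output, and $G$ for the cost of the same loop run on $\mu,\nu$ themselves. The freedom in line~4 covers the version in~\cite{worah}, which replicates points and matches one copy at a time. If each step ships as much as possible, the running time after sampling is $O(m^2d)$.

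\begin{algorithm}[htb]
\caption{Greedy on a random sample}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $m$ independent points from each of $\mu$ and $\nu$. Start with the empirical distributions $\hat\mu$ (red) and $\hat\nu$ (blue).
\WHILE{mass remains}
\STATE Choose a closest pair $(x,y)$ with red mass left at $x$ and blue mass left at $y$, breaking ties in any way.
\STATE Ship a positive amount from $x$ to $y$, and remove it from both.
\ENDWHILE
\STATE \textbf{return} the total cost $\hat G$ (amount times distance) of the shipments.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

We say that Algorithm~\ref{alg} has ratio $K$ if $W/2\le\hat G\le KW$. In the setting of the main theorem of~\cite{worah}, our result reads as follows.

\begin{theorem}[see Corollary~\ref{cor:main} for general $c$]\label{i:main}
Let $d=\Theta(\log n)$, and let the instance be $(\eta,\zeta)$-bounded with $\eta,\zeta=O(d^c)$ and $c\le\theta/2$. With probability $1-o(1)$,
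\begin{enumerate}
\item if $W\ge1$, any $m=\omega(\log^2n)$ samples give ratio $O(\sqrt d)$;
\item for every $W>0$, $m=n^{o(1)}/W^2$ samples suffice for ratio $O(d^{(1-\theta^2)/2})=O(d^{0.301})$.
\end{enumerate}
For $c=\theta/2$, the exponent $1/2$ is optimal for every polylogarithmic $m=\omega(\log^2n)$, and the exponent $(1-\theta^2)/2$ is optimal even for greedy on the full data.
\end{theorem}

\subsubsection{Greedy without a covering}

We first ask what the hypercube alone guarantees.

\begin{theorem}[see Theorem~\ref{thm:exact}]\label{i:exact}
Let $d'$ be the largest odd integer that is at most $d$. The largest possible value of $G/W$ on $Q_d$ is exactly
\[
R_d=\min_{j\in\{0,1,2,\dots\}}\frac{3^j+d'}{2^j}-1\ \le\ 2d^{\kappa}-1 .
\]
\end{theorem}

The idea is that a greedy step destroys two edges of a reference matching, of lengths $a\le b$, and one edge of length at most $2a+b$ repairs it. At worst, then, lengths triple while their number halves. Lemma~\ref{lem:struct} turns this into an inequality for every concave cost. To attain the bound, we fold the line instance of~\cite{rt} into the cube.

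\subsubsection{Small covering assumption}

For $w\ge0$ put $\bar w=\max\{1,w\}$ and
\begin{equation}\label{eq:A}
A(w)=\min\Big\{(d/\bar w)^{\kappa},\ \eta^{\beta}\max\{1,\zeta/\bar w\}^{\kappa}\Big\},\qquad F(w)=wA(w).
\end{equation}
The function $A$ is nonincreasing, $F$ is nondecreasing, and $A\ge1$ on $[0,d]$.

\begin{theorem}[see Theorem~\ref{thm:cover}]\label{i:cover}
For $d,\eta\ge2$, the worst case of $G/W$ over $(\eta,\zeta)$-bounded instances with $W=w$ is $\Theta(A(w))$. Over all $(\eta,\zeta)$-bounded instances it is $\Theta(\min\{d^\kappa,\eta^\beta\zeta^\kappa\})$.
\end{theorem}

So a covering makes the ratio independent of the dimension, and a larger distance between the data-sets improves it further. In the proof, the structural lemma handles the edges of length at most $2\zeta$. After those edges are shipped, each ball holds one color only. The rest of the run then decomposes into alternating cycles through at most $\eta$ balls, however many points the balls contain.

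\subsubsection{Greedy on a random sample}

A sample sees the data only down to some resolution $\delta\ge W$. Greedy then performs as it would on an instance at distance $\delta$.

\begin{theorem}[informal; see Theorems~\ref{thm:sample} and~\ref{thm:lower}]\label{i:sample}
If $N$ balls of radius $\delta\ge W$ cover the data, then $m=O\big((d/W)^2+N(d/F(\delta))^2\big)$ samples give $W/2\le\hat G\le O(F(\delta))$. Neither term in the sample size can be improved in general. Moreover, for $\eta^3\ll m\le e^{c_0\zeta}$, where $c_0>0$ is a constant, there are instances with $W=1$ and $\hat G=\Omega(F(\zeta))$.
\end{theorem}

Sampling makes two kinds of error: it moves mass within balls, and it misjudges the masses of the balls. Greedy can amplify the first kind but not the second (Lemma~\ref{lem:perturb}). The second costs about $d\sqrt{\eta/m}$. Since $\beta>1/2$, this is at most $\eta^\beta W$ as soon as $m\ge(d/W)^2$, whatever the number of balls.

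\section{Example application: molecular fingerprints}\label{sec:ex}

The molecules in~\cite{worah} are encoded by binary fingerprints of about two thousand bits. For $d=2048$, Theorem~\ref{thm:exact} gives
\[
G/W\le(2187+2047)/128-1<32.1
\]
for data-sets of any size, with any weights. If $W\ge100$, the bound drops below $5$. If every fingerprint has at most $60$ ones, then the data have diameter at most $120$, and the ratio is below $10.4$ for every $W$. None of these figures requires checking a covering assumption.

\appendix
\section{Supplement}

Section~\ref{sec:formal} gives the definitions and precise statements, and Section~\ref{sec:proofs} proves them. We use only textbook tools: Kantorovich--Rubinstein duality, the decomposition of a circulation into simple directed cycles, and standard probabilistic inequalities, which are named where they are applied.

\section{Formal setup and theorem statements}\label{sec:formal}

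\subsection{The greedy algorithm}

\begin{definition}
Let $\mu,\nu$ be nonnegative measures of equal mass on a finite metric space $(X,\rho)$. A \emph{plan} is a nonnegative measure $\pi$ on $X\times X$ with marginals $\mu,\nu$. Its \emph{edges} are the pairs in its support, and $\cost(\pi)=\int\rho\,d\pi$. The least cost of a plan is $W_1(\mu,\nu)$. A plan is \emph{greedy} if some finite run of the loop in Algorithm~\ref{alg}, started from $\mu,\nu$, produces it.
\end{definition}

A plan is greedy if and only if
\begin{equation}\label{eq:stable}
\rho(x,y')\ge\min\{\rho(x,y),\rho(x',y')\}\qquad\text{for all edges }(x,y),(x',y').
\end{equation}
Indeed, when the earlier of the two edges is used, both $x$ and $y'$ still have mass. Conversely, if~\eqref{eq:stable} holds, then shipping the edges in order of nondecreasing length is a valid run.

\begin{lemma}[Structural lemma]\label{lem:struct}
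Let $h:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and suppose that $H(a)=\sum_{i\ge0}2^{-i-1}h(3^ia)$ is finite. If $\pi$ is a greedy plan and $\sigma$ is any plan with the same marginals, then
\[
\int h(\rho)\,d\pi\le\int H(\rho)\,d\sigma .
\]
\end{lemma}

\begin{remark}\label{rmk:concave}
Taking $h(a)=a^p$ with $0<p<\theta$ shows that greedy is a $1/(2-3^p)$ approximation for the cost $\rho^p$ in every finite metric space.
\end{remark}

We mostly use $h(a)=\min\{a,t\}$ with $t>0$, and write $\phi_t$ for the corresponding $H$. Then $\phi_t(0)=0$, and summing the series gives
\begin{equation}\label{eq:phi}
\phi_t(a)=\min_{j\in\{0,1,2,\dots\}}\frac{3^ja+t}{2^j}-a\qquad(a>0),
\end{equation}
with the minimum attained at the least $j$ for which $3^ja\ge t$. The function $\phi_t(a)+a$ is linear between consecutive points $a=3^{-j}t$, and at those points it equals the concave function $2t^\kappa a^\theta$. Also $\phi_t(a)=t$ for $a\ge t$. Hence
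\begin{equation}\label{eq:power}
\phi_t(a)\le2t^\kappa a^\theta-a\quad(0\le a\le t),\qquad\qquad \phi_t(a)\le2t^\kappa a^\theta\quad(a\ge0).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\mu,\nu$ be probability distributions on $Q_d$ whose joint support has diameter at most $D$, where $D>0$. Every greedy plan has cost
\[
G\le\min\{\phi_D(W),\ \phi_D(1)W,\ R_dW\}.
\]
For every integer $1\le w\le d$ with $w\equiv d\pmod2$, some instance with $W=w$ has a greedy plan of cost $\phi_d(w)$. For every $d\ge1$, some instance with $W=1$ has a greedy plan of cost $R_d$.
\end{theorem}

\subsection{Greedy algorithm and coverings}

The equality cases above use unfavorable tie-breaking. The next lower bound holds however ties are broken.

\begin{theorem}\label{thm:cover}
On an $(\eta,\zeta)$-bounded instance, every greedy plan has cost $G\le13F(W)$. Conversely, for all $d,\eta\ge2$, $1\le\zeta\le d$ and real $0<w\le d$, there is an $(\eta,\zeta)$-bounded instance with $W=w$ on which every greedy plan has cost at least $F(w)/6$.
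\end{theorem}

\subsection{Greedy with random sampling}

\begin{lemma}[Perturbation lemma]\label{lem:perturb}
Let $\pi$ be a greedy plan for $(\mu,\nu)$ in a finite metric space of diameter $D$, and let $\mu',\nu'$ be nonnegative measures on that space, with the same mass as each other. Then some greedy plan $\pi'$ for $(\mu',\nu')$ satisfies
\[
|\cost(\pi)-\cost(\pi')|\le\tfrac D2\big(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\big).
\]
\end{lemma}

\begin{theorem}\label{thm:sample}
Consider an $(\eta,\zeta)$-bounded instance. Let $0<W\le\delta\le d$ and $0<\varepsilon<1$, and suppose that $N$ balls of radius $\delta$ cover $\S\cup\T$. If
\[
m\ge\max\Big\{4\Big(\frac dW\Big)^2\ln\frac2\varepsilon,\ \ N\Big(\frac d{F(\delta)}\Big)^2\Big\},
\]
then, with probability at least $1-\varepsilon$, every greedy plan for $(\hat\mu,\hat\nu)$ has cost $W/2\le\hat G\le67F(\delta)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
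There are absolute constants $c_0,C_0>0$ with the following property. Let $\eta\ge2$ and $w,m\ge1$ be integers. In each case below, some $(\eta,\zeta)$-bounded instance with $W=w$ satisfies the conclusion, however ties are broken.
\begin{enumerate}
\item If $w\le d/2$ and $m\le(d/w)^2$, then $\P(\hat G<w/2)\ge c_0$.
\item If $w\le d/2$ and $4\le\eta\le e^{d/32}$, then $\P\big(\hat G\ge c_0d\min\{1,\sqrt{\eta/m}\}\big)\ge c_0$.
\item If $w\le c_0\zeta$ and $m\le e^{c_0\zeta}$, then $\P\big(\hat G\ge c_0F(\zeta)\big)\ge1-C_0\sqrt{\eta^3/m}$.
\end{enumerate}
\end{theorem}

When $W\ge\zeta$, Theorem~\ref{thm:sample} applies with $\delta=W$ and $N=\eta$. Within their ranges, parts 1 and 2 then show that its sample size is optimal for Algorithm~\ref{alg} up to a constant factor, for fixed $\varepsilon<c_0$ and $67F(W)<c_0d$. Part 3 shows that, when $W$ is much smaller than $\zeta$, the bound $F(\zeta)$ persists until $m$ is exponential in $\zeta$.

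\begin{corollary}\label{cor:main}
Fix $0<c<\theta$, let $d=\Theta(\log n)$, and consider $(\eta,\zeta)$-bounded instances with $\eta,\zeta=O(d^c)$. Put
\[
e_1=\min\{(1+\beta)c,\ \kappa+\theta c\},\qquad e_2=\min\{(\kappa+\beta)c,\ \kappa\}.
\]
\begin{enumerate}
\item If $W\ge1$ and $m=\omega(d^2)$, then Algorithm~\ref{alg} has ratio $O(d^{e_1})$ with probability $1-o(1)$. For every such $m$ that is polynomial in $d$, the exponent is optimal.
\item If $W>0$, then $m=n^{o(1)}/W^2$ samples suffice for ratio $O(d^{e_2})$ with probability $1-o(1)$. The exponent is optimal even for greedy on the full data.
\end{enumerate}
\end{corollary}

For every $c$ in this range, $e_2<e_1<\kappa+c$, and $\kappa+c$ is the exponent in the main theorem of~\cite{worah}.

\section{Proofs and details}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:struct}}

We prove slightly more, for later use. Given any function $h$, call $\phi$ a \emph{potential for $h$} on $X$ if
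\begin{itemize}
\item[(P1)] $h(a)\le\phi(a)$ for every distance $a$ occurring in $X$, and
\item[(P2)] $h(g)+\phi(g')\le\phi(a)+\phi(b)$ whenever $g=\rho(x,y)$, $a=\rho(x,y')$, $b=\rho(x',y)$, $g'=\rho(x',y')$ for points of $X$, and $g\le\min\{a,b\}$.
\end{itemize}

{\em One cycle.} Let $\phi$ be a potential for $h$, and let $(x_1,y_1),\dots,(x_k,y_k)$ be any edges of a greedy plan, indexed cyclically. We claim that
\begin{equation}\label{eq:cycle}
\sum_{i=1}^kh(\rho(x_i,y_i))\le\sum_{i=1}^k\phi(\rho(x_{i+1},y_i)).
\end{equation}
For $k=1$ this is (P1). For $k\ge2$, let $(x_i,y_i)$ be a shortest edge in the list. By~\eqref{eq:stable}, both $\rho(x_i,y_{i-1})$ and $\rho(x_{i+1},y_i)$ are at least its length. So (P2) gives
\[
h(\rho(x_i,y_i))+\phi(\rho(x_{i+1},y_{i-1}))\le\phi(\rho(x_i,y_{i-1}))+\phi(\rho(x_{i+1},y_i)).
\]
Adding the inductive hypothesis for the list without $(x_i,y_i)$ proves~\eqref{eq:cycle}.

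{\em Plans.} Take a red and a blue copy of $X$. Direct the edges of $\pi$ from red to blue, and those of $\sigma$ from blue to red. The marginals agree, so this is a circulation, and hence a nonnegative combination of directed cycles. Each cycle alternates between $\pi$ and $\sigma$. Summing~\eqref{eq:cycle} with the weights of the cycles gives
\begin{equation}\label{eq:pot}
\int h(\rho)\,d\pi\le\int\phi(\rho)\,d\sigma .
\end{equation}

{\em The potential $H$.} Now let $h,H$ be as in the lemma. Then $H$ is concave and nondecreasing, $H\ge h$, and $H(3a)=2H(a)-h(a)$. For $0\le a\le b$, concavity gives
\[
H(2a+b)-H(b)\le H(3a)-H(a)=H(a)-h(a).
\]
Therefore, for all $a,b\ge0$,
\begin{equation}\label{eq:merge}
h(\min\{a,b\})+H(g')\le H(a)+H(b)\qquad\text{whenever }0\le g'\le a+b+\min\{a,b\}.
\end{equation}
In (P2) the triangle inequality gives $g'\le a+b+g$. So $H$ is a potential for $h$, and~\eqref{eq:pot} is the lemma. \qed

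\subsection{The line instance}\label{sec:line}

We recall the construction of~\cite{rt}, with shortened gaps as in~\cite{elw}. Fix integers $\ell\ge1$ and $0\le s\le\ell/2$. A block of level $0$ is a red point with a blue point at distance $L_0=\ell$ to its right. A block of level $i+1$ consists of two \emph{sibling} blocks of level $i$, separated by a gap of length $L_i-s$. Its length is $L_{i+1}=3L_i-s$, so
\[
\tfrac34\,3^i\ell\le L_i\le3^i\ell .
\]
Let $\mathcal L(k,\ell,s)$ be a block of level $k$ on $[0,L_k]$, with mass $2^{-k}$ at each point. Writing positions in unary embeds it isometrically in $Q_{L_k}$. Its Wasserstein distance is $\ell$, because blue is the translate of red by $\ell$ and position is a $1$-Lipschitz function.

Suppose that just the endpoints of the level $i$ blocks remain, where $i<k$. The inner endpoints of two siblings form a red--blue pair at distance $L_i-s$. Every other remaining red--blue pair spans a block of level $i$ or a gap of a higher level, so it is at distance at least $L_i$. Thus greedy may match all the inner pairs, and if $s>0$ it must, with margin $s$. This leaves the endpoints of the level $i+1$ blocks. The run ends with the edge $(0,L_k)$. Its other edges are the gaps, which have total length $L_k-2^k\ell$.

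\subsection{Proof of Theorem~\ref{thm:exact}}

{\em Upper bounds.} Let $\sigma$ be an optimal plan. Lemma~\ref{lem:struct} gives $G\le\int\phi_D(\rho)\,d\sigma$, which is at most $\phi_D(W)$ by Jensen's inequality. Since $\phi_D$ is concave and vanishes at $0$, we have $\phi_D(a)\le a\phi_D(1)$ for integers $a\ge0$. So also $G\le\phi_D(1)W$. By~\eqref{eq:phi} and~\eqref{eq:power}, $R_d=\phi_{d'}(1)\le2d^\kappa-1$. Taking $D=d$ proves $G\le R_dW$ for odd $d$.

For even $d$ we use parity. Put $t=d-1$. Let $\chi(a)=1$ if $a$ is even and positive, and $\chi(a)=0$ otherwise. We claim that $\phi=\phi_t+\chi$ is a potential for $h(a)=a$ on $Q_d$. Condition (P1) holds because $\phi_t(a)\ge\min\{a,t\}$ and $\chi(d)=1$. For (P2), put $q=\min\{a,b\}$. By~\eqref{eq:merge} it suffices to show that
\[
g+\chi(g')\le\min\{q,t\}+\chi(a)+\chi(b).
\]
The cube is bipartite, so $g'\equiv a+b+g\pmod2$. There are four cases.
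\begin{itemize}
\item If $q=0$, then $g=0$ and $g'=\max\{a,b\}$, and equality holds.
\item If $a,b$ are both odd, then $q\le t$. Either $g\le q-1$, or $g=q$ and $g'$ is odd.
\item If $q>0$ and exactly one of $a,b$ is even, then $q\le t$ and the right side is $q+1$.
\item If $q>0$ and both are even, then the right side is at least $(q-1)+2$.
\end{itemize}
So $G\le\int\phi(\rho)\,d\sigma$ by~\eqref{eq:pot}. Let $j$ be least with $3^j\ge t$. Then $t\ge2^j$, since either $j=0$ or $t\ge3^{j-1}+1$. For $a\ge2$, using this $j$ in~\eqref{eq:phi} gives
\[
a\phi_t(1)-\phi_t(a)\ge(a-1)\,t/2^j\ge1 .
\]
Hence $\phi(a)\le a\phi_t(1)=aR_d$ for all integers $a\ge0$, and $G\le R_dW$.

{\em Equality.} For $w=d$, take two antipodal points. Otherwise let $j\ge1$ be least with $3^jw\ge d$, and put $L=3^{j-1}w$. Then $r=(d-L)/2$ is an integer and $0<r\le L$. Split the coordinates into ordered lists $J_0,J_1,J_2,J_3$ of sizes $L-r,r,r,r$, and identify vertices of $Q_d$ with sets of coordinates. For integers $0\le p\le L$ put
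\begin{align*}
u(p)&=\{\text{the first $p$ entries of the list }J_0J_1\},\\
v(p)&=J_1\cup J_2\cup\{\text{the first $p$ entries of the list }J_0J_3\}.
\end{align*}
Both maps are isometric. Counting only the coordinates in $J_0\cup J_2$,
\begin{equation}\label{eq:fold}
\rho(u(p),v(q))\ge|\min\{p,L-r\}-\min\{q,L-r\}|+r\ge|p-q| .
\end{equation}
Also $\rho(v(0),u(L))=L$ and $\rho(u(0),v(L))=d$.

Place one copy of $\mathcal L(j-1,w,0)$ along $u$ and another along $v$, giving each point mass $2^{-j}$. Match the gaps within each copy. Then match $v(0)$ with $u(L)$, and $u(0)$ with $v(L)$.

We check~\eqref{eq:stable}. Let $g(p)\le L$ be the length of the edge at position $p$ in the run of Section~\ref{sec:line}. Take a red point at position $p$ and a blue point at position $q$, each in either copy. By~\eqref{eq:fold}, and by~\eqref{eq:stable} on the line, their distance is at least $|p-q|\ge\min\{g(p),g(q)\}$. In the new matching, the edge at a point in position $p$ still has length $g(p)$, except at $u(0)$ and $v(L)$, where it has grown from $L$ to $d$. So the minimum is unchanged unless the two points are $u(0)$ and $v(L)$, and those are matched to each other. Thus the plan is greedy.

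Its cost is
\[
2^{-j}\big(2(L-2^{j-1}w)+L+d\big)=\frac{3^jw+d}{2^j}-w=\phi_d(w).
\]
Matching within the level $0$ blocks shows that $W\le w$. Since $\phi_d(w)=G\le\phi_d(W)$ and $\phi_d$ is strictly increasing on $[0,d]$, we get $W=w$. Finally, the case $w=1$ in $Q_{d'}\subseteq Q_d$ has cost $R_d$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

{\em Upper bound.} Let $\pi$ be greedy and $\sigma$ optimal. Distances are integers and $a\mapsto a^\theta$ is concave, so $\int\rho^\theta d\sigma\le\min\{W,W^\theta\}=W\bar W^{-\kappa}$. Lemma~\ref{lem:struct} and~\eqref{eq:power} give, for every $t>0$,
\begin{equation}\label{eq:trunc}
T(t):=\int\min\{\rho,t\}\,d\pi\le2(t/\bar W)^\kappa W .
\end{equation}
Taking $t=d$ gives $G\le2(d/\bar W)^\kappa W$, which accounts for the first term in~\eqref{eq:A}.

For the second term we need a form of the Reingold--Tarjan bound. Take any $k$ edges $(x_i,y_i)$ of $\pi$, with total length $g>0$, and put $a_i=\rho(x_{i+1},y_i)$ cyclically. Apply~\eqref{eq:cycle} with $h(a)=\min\{a,g\}$, then~\eqref{eq:power} and concavity:
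\[
g\le2g^\kappa\sum_ia_i^\theta\le2g^\kappa k^\kappa\Big(\sum_ia_i\Big)^\theta .
\]
Since $2^{1/\theta}=3$ and $\kappa/\theta=\beta$, this says that
\begin{equation}\label{eq:rt}
g\le3k^\beta\sum_ia_i .
\end{equation}

Put $t=2\zeta$, and partition $\S\cup\T$ into at most $\eta$ cells of diameter at most $t$. Write $\pi=\pi_0+\pi_1$, where $\pi_1$ consists of the edges longer than $t$. If $M$ is the mass of $\pi_1$, then $T(t)=\cost(\pi_0)+tM$. Let $\sigma_1$ be an optimal plan between the marginals of $\pi_1$. The difference of these marginals is $\mu-\nu$ minus the difference of the marginals of $\pi_0$. So duality gives
\[
\cost(\sigma_1)\le W+\cost(\pi_0).
\]

By~\eqref{eq:stable}, no cell contains both a red and a blue endpoint of edges of $\pi_1$. Form a multigraph on the cells, with an arc from red to blue for each edge of $\pi_1$, and an arc from blue to red for each edge of $\sigma_1$. The masses form a circulation, which we decompose into simple directed cycles. Each cycle alternates between $k$ edges $(x_i,y_i)$ of $\pi_1$ and $k$ edges $(x_i',y_i')$ of $\sigma_1$, with $k\le\eta/2$. Here $y_i'$ shares a cell with $y_i$, and $x_i'$ shares a cell with $x_{i+1}$. So $\rho(x_{i+1},y_i)\le\rho(x_i',y_i')+2t$. As $3(\eta/2)^\beta=2\eta^\beta$, inequality~\eqref{eq:rt} gives
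\[
\sum_i\rho(x_i,y_i)\le2\eta^\beta\sum_i\big(\rho(x_i',y_i')+2t\big).
\]
Summing with the weights of the cycles, $\cost(\pi_1)\le2\eta^\beta(\cost(\sigma_1)+2tM)$. Therefore
\[
G\le\cost(\pi_0)+2\eta^\beta\big(W+\cost(\pi_0)+2tM\big)\le2\eta^\beta\big(W+2T(t)\big)\le\eta^\beta\big(2+11(\zeta/\bar W)^\kappa\big)W,
\]
where the last step uses~\eqref{eq:trunc} and $8\cdot2^\kappa<11$. The two bounds together give $G\le13F(W)$.

{\em Lower bound.} Put $\ell=\max\{2,\lceil w\rceil\}$, so that $\ell\le\min\{d,2\bar w\}$. Let
\[
i=\big\lfloor\log_3\max\{1,\zeta/\ell\}\big\rfloor,\qquad k=\min\big\{i+\lfloor\log_2\eta\rfloor-1,\ \lfloor\log_3(d/\ell)\rfloor\big\}.
\]
The instance $\mathcal L(k,\ell,1)$ fits in $Q_d$. It has at most $\eta/2$ blocks of level $\min\{i,k\}$. Each of them consists of two points or has length at most $\zeta$, so the instance is $(\eta,\zeta)$-bounded. Every greedy plan contains the edge $(0,L_k)$, so
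\[
\frac GW\ge\frac{L_k}{2^k\ell}\ge\frac34\Big(\frac32\Big)^k\ge\frac34\Big(\frac23\Big)^32^{-\kappa}A(w)\ge\frac{A(w)}6 .
\]
To make the distance exactly $w$, multiply all masses by $w/\ell$, and add red and blue mass $1-w/\ell$ at position $0$. Greedy cancels the added mass first, so $G$ and $W$ are both multiplied by $w/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:perturb}}\label{sec:moves}

The \emph{state} of a run is the pair $(r,b)$ of remaining red and blue measures. For $q\in[0,\infty]$, the \emph{move} $(x,y,q)$ ships $\min\{q,r(x),b(y)\}$ from $x$ to $y$.

A move does not increase the $\ell_1$ distance between two states $(r,b)$ and $(r',b')$. To see this, put $\alpha=r(x)-r'(x)$ and $\gamma=b(y)-b'(y)$. The difference $z$ of the two shipped amounts lies in the convex hull of $\{0,\alpha,\gamma\}$. The convex function $z\mapsto|\alpha-z|+|\gamma-z|$ is at most $|\alpha|+|\gamma|$ at these three points, and hence on their hull.

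Now fix the following schedule. For each distance $s$ in increasing order, first make the moves $(x,y,\pi(x,y))$ for all pairs at distance $s$, and then the moves $(x,y,\infty)$ for the same pairs. On any input this is a greedy run. On $(\mu,\nu)$ it produces $\pi$. Indeed, by induction, after the first group of moves for $s$ the state consists of the marginals of the edges of $\pi$ longer than $s$. By~\eqref{eq:stable}, the second group then ships nothing.

Let $\pi'$ be the output of the same schedule on $(\mu',\nu')$. For real $s\ge0$, the number $\pi(\rho>s)$ is half the total mass of the state once all distances up to $s$ have been processed, and likewise for $\pi'$. So
\[
|\pi(\rho>s)-\pi'(\rho>s)|\le\tfrac12\big(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\big).
\]
Integrating over $s\in[0,D]$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Put $\lambda=W/(2d)$, so that $e^{-m\lambda^2}\le\varepsilon/2$. By duality, some $1$-Lipschitz function $f$ has $\int f\,d(\mu-\nu)=W$. Its range has length at most $d$, and $\hat G\ge\int f\,d(\hat\mu-\hat\nu)$. Hoeffding's inequality for the $2m$ samples gives $\hat G\ge W-d\lambda=W/2$, except with probability $e^{-m\lambda^2}$.

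For the upper bound, partition $\S\cup\T$ into cells $C_1,\dots,C_N$ of diameter at most $2\delta$. Define $\tilde\mu$ on each cell $C_j$ by rescaling $\hat\mu$ to have mass $\mu(C_j)$. If $\hat\mu(C_j)=0$, let $\tilde\mu=\mu$ on $C_j$. Define $\tilde\nu$ in the same way. The pair $(\tilde\mu,\tilde\nu)$ is supported in $\S\cup\T$, so it is $(\eta,\zeta)$-bounded. It arises from $(\mu,\nu)$ by moving mass within cells, so $W_1(\tilde\mu,\tilde\nu)\le W+4\delta\le5\delta$. By Theorem~\ref{thm:cover}, all of its greedy plans cost at most $13F(5\delta)\le65F(\delta)$. Lemma~\ref{lem:perturb} now gives
\[
\hat G\le65F(\delta)+dZ,\qquad Z=\frac12\sum_j\Big(|\hat\mu(C_j)-\mu(C_j)|+|\hat\nu(C_j)-\nu(C_j)|\Big).
\]
We have $\E|\hat\mu(C_j)-\mu(C_j)|\le\sqrt{\mu(C_j)/m}$, and similarly for $\nu$. So $\E Z\le\sqrt{N/m}\le F(\delta)/d$ by Cauchy--Schwarz. Changing one sample changes $Z$ by at most $1/m$. By McDiarmid's inequality, $Z\le\E Z+\lambda$ except with probability $e^{-m\lambda^2}$. In that case $\hat G\le66F(\delta)+W/2\le67F(\delta)$. \qed

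\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Part 1}

Put $\gamma=w/d\le1/2$. Use two antipodal points, and give the first of them mass $p+\gamma$ under $\mu$ and mass $p$ under $\nu$. Then $W=w$ and $\hat G=d|B|/m$, where $B$ is the difference of the two sample counts at the first point. Let $K\ge4$ be a large absolute constant.

If $m\gamma\le K$, take $p=0$. Then $\P(\hat G=0)=(1-\gamma)^m\ge e^{-2K}$.

Otherwise take $p=m\gamma^2/4\in[\gamma,1/4]$. Then $B$ is a sum of $m$ i.i.d.\ variables in $\{-1,0,1\}$. Its mean is $m\gamma$, and its variance lies between $\frac3{16}(m\gamma)^2$ and $\frac34(m\gamma)^2$. A normal variable with this mean and variance falls in $(-m\gamma/2,m\gamma/2)$ with probability at least an absolute constant. By the Berry--Esseen theorem, the probability for $B$ differs from this by $O(1/K)$. Taking $K$ large proves the claim.

\subsubsection{Part 2}

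Let $N=\lfloor\eta/2\rfloor\ge2$. By Hoeffding's inequality, two random words of $Q_{d-w}$ are within distance $d/8$ with probability at most $e^{-d/16}$. So there are $N$ words at pairwise distances at least $d/8$. Let $\mu$ be uniform on these words followed by $0^w$, and $\nu$ uniform on these words followed by $1^w$. There are at most $\eta$ points, and $W=w$.

Let $B_j$ be the difference of the two sample counts of the $j$th word, and put $V=\sum_j|B_j|/(2m)$. Every plan between the samples moves mass at least $V$ between different words, so $\hat G\ge dV/8$. Each $B_j$ is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$. Its variance $v$ lies in $[m/N,2m/N]$, and $\E B_j^4\le v+3v^2$. H\"older's inequality gives
\[
\E|B_j|\ge v/\sqrt{1+3v}\ge\tfrac12\min\{v,\sqrt v\}.
\]
With $\tau=\min\{1,\sqrt{N/m}\}$, it follows that $\E V\ge\tau/4$. Also $\E V^2\le\tau^2$, because $V\le1$ and $\E V^2\le N^2v/(4m^2)$. The Paley--Zygmund inequality gives $\P(V\ge\tau/8)\ge1/64$.

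\subsubsection{Part 3}

We use the small shift $w$ to bias the early choices of greedy. What those choices leave behind is close to a line instance at the much larger scale $\zeta$.

{\em The instance.} We may assume $m\ge\eta^3$, since otherwise the claim is empty for $C_0\ge1$. Put
\[
r=\lfloor\zeta/13\rfloor,\qquad k=\min\{\lfloor\log_2\eta\rfloor,\lfloor\log_3(d/\zeta)\rfloor\},\qquad f=\lceil m/2^k\rceil,\qquad M=2^kf\in[m,2m].
\]
For small enough $c_0$, the hypotheses give $r\ge\zeta/26$, $w\le r/8$ and $M\le e^{r/640}$. By Hoeffding's inequality, the distance between two random words of $Q_{10r}$ differs from $5r$ by more than $r/8$ with probability at most $2e^{-r/320}$. So there are $M$ words of $Q_{10r}$, called \emph{tags}, whose pairwise distances are all within $r/8$ of $5r$.

Take $\mathcal L(k,2r,r)$. Give each level $0$ block $[o,o+2r]$ three \emph{sites}, namely $o$, $o+r$ and $o+2r$, and $f$ tags of its own. Distinct sites are at least $r$ apart. For each tag $z$ and each site $p$ of its block, create a red point $(z,p)$ and a blue point $(z,p+w)$, with the second coordinate written in unary. We say that both points are \emph{at site} $p$. Let $\mu$ be uniform on the $3M$ red points, and $\nu$ on the $3M$ blue points.

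Blue is a translate of red, so $W=w$. The points of one block have diameter at most $12r+w\le\zeta$, and there are $2^k\le\eta$ blocks. The number of coordinates used is $10r+L_k+w$. This is at most $13\cdot3^kr\le d$, and also at most $7L_k$. Below we give each sample mass $1$, so that the greedy cost is $m\hat G$.

{\em First stage: equal tags.} The red--blue distances within a tag are
\[
w<r-w<r+w<2r-w<2r+w,
\]
and all are smaller than any distance between different tags. So greedy first works within each tag, until that tag holds at most one color. It proceeds in three steps:
\begin{enumerate}
\item It cancels red against blue at each site.
\item It matches a red surplus at the middle site to the left site first, and then to the right site. It matches a blue surplus at the middle site to the right site first, and then to the left site.
\item It matches the two outer sites with each other, if their colors differ.
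\end{enumerate}
Fix a tag. Let $a=(a_0,a_1,a_2)$ count red minus blue samples at its three sites, and let $\Lambda(a)$ be the same vector after this stage. It does not depend on how ties are broken. Write $a^*=(a_2,a_1,a_0)$. The vectors $a$, $a^*$ and $-a^*$ have the same law, and $\Lambda(-a^*)=-\Lambda(a)^*$. Hence $\E\Lambda(a)=(\lambda,0,-\lambda)$ for some $\lambda$.

We claim that $\Lambda_0(a)\ge\Lambda_2(a^*)$ for every $a$. Both sides record what remains of the entry $a_0$, and the two runs are mirror images except for the order in step 2. That order matters only when $a_0$ and $a_2$ both have the sign opposite to $a_1$, and then step 3 does nothing. In this case, if $a_0>0$, that entry is served second in $a$ and first in $a^*$. If $a_0<0$, it is served first in $a$ and second in $a^*$. The claim holds either way.

For $a=(1,-1,1)$ the two sides differ by $1$. So
\[
2\lambda=\E\big[\Lambda_0(a)-\Lambda_2(a^*)\big]\ge\P\big(a=(1,-1,1)\big)\ge\frac{m^2(m-1)}{(3M)^3}\Big(1-\frac1M\Big)^{2m-3}.
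\]
Since $8\le m\le M\le2m$, the bias $\lambda$ is at least a positive absolute constant.

{\em Concentration.} Let $Y_p$ count red minus blue samples left at site $p$ after the first stage, summed over tags. Then $\E Y_p$ equals $\lambda f$, $0$ or $-\lambda f$ at left, middle and right sites respectively. The first stage can be carried out by a fixed sequence of the moves of Section~\ref{sec:moves}. So replacing one sample changes the vector $Y$ by at most $2$ in $\ell_1$, and hence in $\ell_2$. The Efron--Stein inequality gives $\sum_p\operatorname{Var}Y_p\le4m$. There are at most $3\eta$ sites, so $U=\sum_p|Y_p-\E Y_p|$ has $\E U\le\sqrt{12\eta m}$. As $f\ge m/\eta$, Markov's inequality shows that
\[
U\le\lambda f/7
\]
with probability $1-O(\sqrt{\eta^3/m})$. Assume this from now on. In particular, $Y_p>0$ at left sites and $Y_p<0$ at right sites.

{\em Second stage: different tags.} A remaining red sample at site $p$ and a remaining blue sample at site $q$ have different tags. Their distance is therefore within $r/4$ of $5r+|p-q|$. So greedy next exhausts the pairs at equal sites, leaving $|Y_p|$ samples of one color at each site $p$. The rest of the run is a greedy plan for these leftovers.

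Modify the leftovers by deleting the mass at middle sites, and rescaling the mass at every other site to $\lambda f$. This changes them by $U$ in $\ell_1$. The margin in $\mathcal L(k,2r,r)$ is $r$, which exceeds twice the error $r/4$. So every greedy plan for the modified measures pairs the sites as in Section~\ref{sec:line}. In particular, it ships mass $\lambda f$ between the two extreme sites, over distance at least $L_k$. Lemma~\ref{lem:perturb}, with diameter at most $7L_k$, gives
\[
m\hat G\ge\lambda fL_k-\tfrac72L_kU\ge\tfrac12\lambda fL_k .
\]
Finally, $f/m\ge2^{-k}$, $L_k\ge\frac32\,3^kr$ and $(3/2)^k\ge\frac23A(\zeta)$. Hence $\hat G\ge\frac12\lambda rA(\zeta)\ge\lambda F(\zeta)/52$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Increasing $\eta$ and $\zeta$ preserves boundedness, so we may take $\eta,\zeta=\Theta(d^c)$. Then
\[
F(\zeta)=\min\{d^\kappa\zeta^\theta,\ \eta^\beta\zeta\}=\Theta(d^{e_1}),\qquad A(1)=\min\{d^\kappa,\ \eta^\beta\zeta^\kappa\}=\Theta(d^{e_2}).
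\]

For part 1, apply Theorem~\ref{thm:sample} with $\delta=\max\{W,\zeta\}$ and $N=\eta$. Since $\beta c<\kappa$, we have $F(\delta)\ge F(1)=\Omega(\eta^\beta)$. Since $2\beta>1$, it follows that $N(d/F(\delta))^2=O(d^2)$. So $m=\omega(d^2)$ meets the hypothesis for some $\varepsilon=o(1)$. If $1\le W\le\zeta$, then $F(\delta)/W\le F(\zeta)$. If $W>\zeta$, then $F(\delta)/W=A(W)\le A(\zeta)\le F(\zeta)$. This gives the ratio $O(d^{e_1})$. Optimality is part 3 of Theorem~\ref{thm:lower} with $w=1$. That part applies because $3\theta<2$ gives $\eta^3=o(m)$, and because a polynomial in $d$ is eventually below $e^{c_0\zeta}$.

For part 2, apply Theorem~\ref{thm:sample} with $\delta=W$ and $\varepsilon=1/d$, using one ball for each point. Then $N\le\eta(d+1)^\zeta=n^{o(1)}$ and $F(W)\ge W$, so $n^{o(1)}/W^2$ samples suffice. The ratio is at most $67A(W)\le67A(1)$. Optimality is the lower bound in Theorem~\ref{thm:cover} with $w=1$.

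For $c=\theta/2$ we get $e_1=1/2$ and $e_2=(1-\theta^2)/2<0.301$, which is Theorem~\ref{i:main}. \qed

\end{document}
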